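# On the length of the iterates of proximal point algorithms for the monotone inclusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one can strengthen the convergence theory of four methods of Zhang, Li and Xia for finding a zero of a maximally monotone operator $T$. They are the proximal point algorithm (PPA) on the Yosida regularization $T_\lambda$, the Contracting PPA, and its Sublinear and Linear variants. We assume that $T$ has a zero, that the steps $a_k$ are bounded away from zero, and that the two variants have the parameters for which weak convergence is known.

First, the exact PPA has finite length on every finite-dimensional problem if and only if $\sum_{i\le k}a_i=O\big((\sum_{i\le k}a_i^2)^{1/2}\big)$. Second, the Contracting PPA always converges strongly, but for every step sequence it has infinite length on some planar problem. Third, the Sublinear and Linear variants have finite length on every problem in $\mathbb R^d$, even with summable errors. Their known residual rates $O(k^{-p})$ and $O(q^k)$ are then supplemented by $\sum k^{p-1}\|T_\lambda(x_k)\|<\infty$ and $\sum q^{-k}\|T_\lambda(x_k)\|<\infty$.

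Examples mark the limits of the third result. The best constant in its bound is $2^{\Theta(d)}$, and the weights in that bound cannot be multiplied by a factor tending to infinity. In $\ell^2$ both the summability and strong convergence can fail.

## 1 Introduction

Let $T$ be a maximally monotone operator on a real Hilbert space $\mathcal H$, and suppose that the problem
$$\text{find } x\in\mathcal H \text{ such that } 0\in Tx \tag{1}$$
has a solution $x_*$. Write $J_{sT}=(I+sT)^{-1}$, fix $\lambda>0$, and put
$$B:=T_\lambda=\lambda^{-1}(I-J_{\lambda T}).$$
The map $B$ is $\lambda$-cocoercive, hence monotone and $1/\lambda$-Lipschitz, and it has the same zeros as $T$ [2]. Given steps $a_0,a_1,\dots$ with $\inf_k a_k>0$, set
$$A_k=\sum_{i=0}^k a_i,\qquad S_k=\sum_{i=0}^k a_i^2 .$$

Zhang, Li and Xia [22] proposed four methods for (1). The first is the PPA applied to $B$, whose exact version is
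$$x_{k+1}=J_{a_{k+1}B}(x_k). \tag{2}$$
The other three are instances of one scheme.

> **Contracting scheme.** Given $x_0=v_0\in\mathcal H$ and errors $\|g_k\|\le\delta_k$ with $\sum_k\delta_k<\infty$, determine $x_{k+1}$ and $v_{k+1}$ from
> $$\begin{aligned}v_{k+1}&=x_k+(x_{k+1}-x_k)/\tau_k,\\ 0&=\alpha_{k+1}\big(Bx_{k+1}-(1-\tau_k)Bx_k\big)+v_{k+1}-v_k+\beta(x_{k+1}-x_k)+g_k .\end{aligned}\tag{3}$$
> **(C) Contracting PPA:** $\tau_k=a_{k+1}/A_{k+1}$, $\alpha_k=A_k$, $\beta=0$.
>
> **(S) Sublinear Contracting PPA:** $\tau_k=1/(ak+1)$, $\alpha_k=(a(k-1)+1)^p$, where $p\ge1$, $0<ap<1$, $\beta>0$.
>
> **(L) Linear Contracting PPA:** $\tau_k=\tau$, $\alpha_k=(1-\eta\tau)^{-k}$, where $\tau,\eta\in(0,1)$, $\beta>0$.

The ranges in (S) and (L) are those of the weak convergence theorems in [22]. We call the scheme *exact* if $g_k\equiv0$. We examine two quantities:

- $\mathtt{Len}:=\sum_{k\ge0}\|x_{k+1}-x_k\|$, the length of the iterates;
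- $\mathtt{Res}:=\sum_{k\ge0}\tau_k\alpha_k\|T_\lambda(x_k)\|$, the accumulated residual of (3).

The weight $\tau_k\alpha_k$ has order $k^{p-1}$ in (S) and $(1-\eta\tau)^{-k}$ in (L).

### 1.1 Prior works

In [22] it is shown that $\|T_\lambda(x_k)\|=O(1/\sqrt{S_k})$ for (2), and that $\|T_\lambda(x_k)\|=O(1/\alpha_k)$ for (C), (S) and (L). For (S) and (L) the authors also obtain $\sum\|x_{k+1}-x_k\|^2/\tau_k<\infty$. They prove weak convergence for (2), (S) and (L), and leave (C) without a convergence guarantee.

The rate $1/\sqrt{S_k}$ goes back to Brézis and Lions [6]. Gu and Yang [13] showed that a planar rotation is extremal for constant steps, and Combettes and Madariaga [7] recently gave a little-$o$ version with stochastic errors. For methods related to (S), Maingé [17], Boţ, Csetnek and Nguyen [4], and Boţ and Nguyen [5] obtained weak convergence and little-$o$ rates. The accompanying summability estimates are quadratic, of the type $\sum k\|T_\lambda(x_k)\|^2<\infty$. They allow residuals and increments of size $1/(k\log k)$, so they bound neither $\mathtt{Len}$ nor $\mathtt{Res}$.

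For convex minimization in $\mathbb R^d$, gradient curves and proximal sequences have finite length, by Manselli and Pucci [18] and Daniilidis, David, Durand-Cartagena and Lemenant [9]. The reason is that they are *self-contracted*: the distance to any later point does not increase. Extensions appear in [10, 20]. Self-contractedness fails for general monotone operators, already for rotations. The Tikhonov path $s\mapsto J_{sT}x$ can have infinite length even for convex functions; see Cominetti, Peypouquet and Sorin [8]. We are not aware of earlier length bounds for (3), or of a characterization of the steps for which (2) has finite length.

In infinite dimension, failures of strong convergence were found by Genel and Lindenstrauss [11], Baillon [1], Güler [12] and Hundal [14], and recently by Bauschke and Tung [3]. Anchored proximal methods converge strongly under the conditions of Kamimura and Takahashi [15] and Xu [21].

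### 1.2 Contributions

- The exact PPA (2) has finite length on all finite-dimensional problems if and only if $A_k=O(\sqrt{S_k})$. This is precisely the case in which its rate in [22] already has the accelerated order $1/A_k$. See Theorem 1.
- Method (C) converges strongly for every step sequence, by the standard anchoring argument. For every step sequence it also has infinite length on a planar convex problem. See Theorem 2.
- For (S) and (L) in $\mathbb R^d$, both $\mathtt{Len}$ and $\mathtt{Res}$ are at most $C\,17^d(\|x_0-x_*\|+\sum\delta_k)$, with $C$ independent of $T$ and $d$. No error bound or potential is assumed. For $p=1$, method (S) thus has *summable* residuals while using bounded resolvent indices. See Theorem 3.
- In that bound, a factor exponential in $d$ is necessary and the weights are optimal. In $\ell^2$, for every admissible choice of parameters, the weak convergence of (S) and (L) cannot be improved to strong convergence. See Theorem 4.

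**Table 1.** Guarantees valid for every solvable problem (1).

| Method | Strong convergence in every $\mathcal H$ | Finite length in every $\mathbb R^d$ |
|---|---|---|
| exact PPA (2) | no | iff $A_k=O(\sqrt{S_k})$ |
| (C) | yes | no |
| (S), (L) | no | yes |

## 2 A criterion for finite length

Given a sequence $\{x_k\}$ and numbers $\tau_k\in(0,1]$, write
$$\Delta_k=x_{k+1}-x_k,\qquad L_n=\sum_{k<n}\|\Delta_k\|,\qquad Q_{jk}=\Big(\sum_{i=j}^{k-1}\frac{\|\Delta_i\|^2}{\tau_i}\Big)^{1/2}.$$
Our iterates are not self-contracted. We will show that a sparse sample of them is nearly so, with a defect that is a small fraction of the unknown length and can be absorbed.

**Lemma 1.** *Let $x_k\in\mathbb R^d$, $\tau_k\in(0,1]$, $\alpha_k>0$ and $r_k,\delta_k\ge0$, and put $e_{jk}=r_j+r_k+\sum_{i=j}^{k-1}\delta_i$. Suppose that there are $C\ge1$ and $R\ge0$ such that, for all $j\le k\le l$ and all $n$:*

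- *(H1) $\alpha_k\le \exp(-\tau_k/C)\,\alpha_{k+1}$;*
- *(H2) $\|x_k-x_l\|\le\|x_j-x_l\|+C(e_{jk}+\alpha_kr_l/\alpha_l)$ and $Q_{jk}\le C(\|x_j-x_k\|+e_{jk})$;*
- *(H3) $\sum_{i<n}\tau_ir_i\le C(R+L_n)$;*
- *(H4) each of $\|x_j-x_k\|$, $Q_{jk}$ and $\sum_i\delta_i$ is at most $CR$.*

*Then $\sum_k\|\Delta_k\|\le C'\,17^dR$, where $C'$ depends only on $C$.*

*Proof.* Fix $n$ and a number $M\ge C$. Call $\sum_{i\in I}\tau_i$ the *mass* of an index set $I$. Split $\{0,\dots,n-1\}$ into consecutive blocks of mass in $[M,2M]$, followed by a remainder of mass less than $M$.

Suppose first that there is at least one block. In each odd-numbered block choose an index minimizing $r_k$, and call these indices $k_0<\dots<k_N$. By (H3),
$$\rho:=\sum_{m=0}^N r_{k_m}\le C(R+L_n)/M .$$
A whole block separates $k_{m-1}$ from $k_m$, so (H1) gives $\alpha_{k_{m-1}}\le\alpha_{k_m}/2$. By (H2), the points $y_m=x_{k_m}$ satisfy
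$$\|y_m-y_l\|\le\|y_{m-1}-y_l\|+\epsilon_m\quad(l\ge m),\qquad \epsilon_m:=C\Big(e_{k_{m-1}k_m}+\sum_{l=m}^N2^{m-l}r_{k_l}\Big).$$
Moreover $\sum_m e_{k_{m-1}k_m}\le2\rho+CR$, and hence $\sum_m\epsilon_m\le C(4\rho+CR)$. Lemma 5 in Appendix A gives
$$\sum_m\|y_m-y_{m-1}\|\le\Gamma_d\Big(CR+\sum_m\epsilon_m\Big),\qquad\Gamma_d=1100\,d^{7/2}4^d .$$

Each of the ranges $[0,k_0)$, $[k_{m-1},k_m)$ and $[k_N,n)$ has mass at most $6M$. Apply Cauchy–Schwarz on each, using (H4) on the two outer ranges and (H2) on the others. This yields
$$L_n\le\sqrt{6M}\Big(2CR+\sum_mQ_{k_{m-1}k_m}\Big)\le C_1\Gamma_d\sqrt M\,\Big(R+\frac{L_n}{M}\Big),$$
where $C_1\ge C$ depends only on $C$. If there is no block, the final bound also holds, because then $L_n\le\sqrt M\,Q_{0n}\le\sqrt M\,CR$.

Take $M=4C_1^2\Gamma_d^2$. The coefficient of $L_n$ on the right becomes $1/2$, so $L_n\le4C_1^2\Gamma_d^2R$ for all $n$. Finally, $\Gamma_d^2=O(17^d)$. ∎

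## 3 PPA: the exact condition for finite length

Put $\Lambda=\sup_kA_k^2/S_k$. It is finite for geometrically growing steps and infinite for constant or polynomially growing steps. Its finiteness does not depend on $a_0$.

**Theorem 1.** *Let $\inf_ka_k>0$ and consider the exact PPA (2).*

1. *If $\Lambda<\infty$ and $\mathcal H=\mathbb R^d$, then $\mathtt{Len}\le C\,17^d\|x_0-x_*\|$, where $C$ depends only on $\Lambda$ and $a_0/\lambda$.*
2. *If $\Lambda=\infty$, there are a maximally monotone $T$ on $\mathbb R^2$ with a unique zero and a point $x_0$ such that $\mathtt{Len}=\infty$.*

*Proof of (1).* Put $b_k=\|Bx_k\|$. Monotonicity and $\Delta_k=-a_{k+1}Bx_{k+1}$ give $b_{k+1}\le b_k$. We apply Lemma 1 with
$$\alpha_k=A_k,\quad\tau_k=a_{k+1}/A_{k+1},\quad r_k=A_kb_k,\quad\delta_k=0,\quad R=\|x_0-x_*\|.$$
Condition (H1) holds because $A_k=(1-\tau_k)A_{k+1}$.

Every $y$ satisfies $y=J_{a_{k+1}B}(y+a_{k+1}By)$. Firm nonexpansiveness of the resolvent therefore gives
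$$\|x_{k+1}-y\|^2+a_{k+1}^2\|Bx_{k+1}-By\|^2\le(\|x_k-y\|+a_{k+1}\|By\|)^2 .$$
By Lemma 6(1),
$$\Big(\|x_k-y\|^2+\sum_{i=j+1}^ka_i^2\|Bx_i-By\|^2\Big)^{1/2}\le\|x_j-y\|+A_k\|By\|. \tag{4}$$
The choice $y=x_l$ gives the first half of (H2). The choice $y=x_k$, with $\sqrt{S_k}\le A_k$, gives
$$\Big(\sum_{i=j+1}^ka_i^2b_i^2\Big)^{1/2}\le\|x_j-x_k\|+2r_k.$$
For every $m\ge j$ we have $\sum_{i=j+1}^ma_iA_i\le A_m^2\le\Lambda(S_j+\sum_{i=j+1}^ma_i^2)$. Since $b_i$ is nonincreasing, Lemma 6(2) yields
$$Q_{jk}^2=\sum_{i=j+1}^ka_iA_ib_i^2\le\Lambda\Big(r_j^2+\sum_{i=j+1}^ka_i^2b_i^2\Big). \tag{5}$$
This proves the second half of (H2).

Condition (H4) follows from (4) and (5) with $j=0$ and $y=x_*$, since $r_0\le a_0R/\lambda$. Finally, $\sum_{k\le m}\tau_kA_k\le\sum_{k<m}a_{k+1}+A_m\le2A_m$. Lemma 6(2) then gives
$$\sum_{k<n}\tau_kr_k\le2\sum_{k<n}a_kb_k\le2(a_0R/\lambda+L_n),$$
which is (H3).

*Proof of (2).* Identify $\mathbb R^2$ with $\mathbb C$. We first build a map that is almost a rotation away from the origin and vanishes near it. For $\rho>0$ and $\epsilon\in(0,1]$, set $\rho'=\frac\rho8\exp(-1/\epsilon)$ and
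$$G(x)=\big(\phi(|x|)+\mathrm i\psi(|x|)\big)x,\qquad \phi(t)=\epsilon\Big(1-\frac{\rho'}t\Big)_+,\qquad\psi(t)=\min\Big\{1,\Big(1+\epsilon\ln\frac{4t}\rho\Big)_+\Big\},$$
with $\phi(0)=\psi(0)=0$. Then $G$ vanishes exactly on $\{|x|\le\rho'\}$. Also $\psi=0$ on $[0,2\rho']$ and $\psi=1$ on $[\rho/4,\infty)$.

Off three circles, the Jacobian of $G$ in the polar frame at radius $t$ is
$$D=\begin{pmatrix}(t\phi)'&-\psi\\ \psi+t\psi'&\phi\end{pmatrix}.$$
For $t<2\rho'$ it is diagonal with entries in $[0,1]$. For $t>2\rho'$ we have $(t\phi)'=\epsilon$, $\phi\ge\epsilon/2$ and $0\le t\psi'\le\epsilon$. Its symmetric part is then at least $\frac\epsilon6I$, and $\|D\|^2\le7$. In both cases $\langle D\xi,\xi\rangle\ge\frac\epsilon{42}\|D\xi\|^2$. Integration along segments and Jensen's inequality show that $G$ is $\frac\epsilon{42}$-cocoercive.

Let $\rho_1=1$. Given $\rho_n$, let $G_n$ be the map with parameters $\rho_n$ and $\epsilon_n=\rho_n/n$, and let $\rho_{n+1}=\rho_n'$. Choose an index $k_n$ and put $\omega_n=1/(4\epsilon_nA_{k_n})$. Since $\Lambda=\infty$ and $S_k\ge a_0^2$, we can choose $k_n$ so that
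$$8\omega_n^2S_{k_n}\le1,\qquad A_{k_n}\ge2a_0,\qquad\frac{42\,\omega_n}{\epsilon_n}\le\frac{2^{-n}}\lambda,\qquad\omega_n\le\frac{\omega_{n-1}}2\ \ (n\ge2).$$
By Lemma 7(1), $B=\sum_n\omega_nG_n$ equals $T_\lambda$ for a maximally monotone $T$ whose only zero is $0$.

Write $Bx=\zeta(|x|)x$ and take $|x_0|=1$. Then $x_{k-1}=(1+a_k\zeta(|x_k|))x_k$, and $|x_k|$ is nonincreasing. Fix $n$. If $|x_k|<\rho_n$, only the maps $G_m$ with $m\ge n$ act at $x_k$. In that case $\operatorname{Re}\zeta\le2\omega_n\epsilon_n$ and $|\zeta|^2\le8\omega_n^2$, so
$$|x_{k-1}|^2\le\exp\big(4a_k\omega_n\epsilon_n+8a_k^2\omega_n^2\big)|x_k|^2 .$$
The exponents for $k\le k_n$ sum to at most $2$. Starting from the last index $j\le k_n$ with $|x_j|\ge\rho_n$, we obtain $|x_{k_n}|\ge\rho_n/\mathrm e>\rho_n/4$.

Thus $\operatorname{Im}\zeta(|x_k|)\ge\omega_n$ for all $k\le k_n$, and
$$\mathtt{Len}\ge\sum_{k=1}^{k_n}a_k\omega_n\frac{\rho_n}4\ge\frac{\rho_n}{32\epsilon_n}=\frac n{32}.$$
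This holds for every $n$. ∎

## 4 Contracting PPA: strong convergence with infinite length

For the scheme (3), define
$$h_k=\alpha_kBx_k,\qquad u_k=h_k+v_k+\beta x_k,\qquad\theta_k=1-(1-\tau_k)\alpha_{k+1}/\alpha_k .$$
The second equation of (3) becomes
$$u_{k+1}=u_k-\theta_kh_k-g_k. \tag{6}$$
In case (C), $\theta_k=0$. In the other two cases, write $\alpha_k/\alpha_{k+1}=1-\eta_k\tau_k$, so that $\theta_k=(1-\eta_k)\tau_k/(1-\eta_k\tau_k)$. In case (L), $\eta_k=\eta$. In case (S), $\alpha_k/\alpha_{k+1}=(1-a\tau_k)^p$, so $\eta_k\in[a,ap]$. Hence for (S) and (L) there is $c\in(0,1)$ with
$$\alpha_k\le(1-c\tau_k)\alpha_{k+1},\qquad c\tau_k\le\theta_k\le\tau_k. \tag{7}$$

We use the potential function of [22], centered at a point $y$ that need not be a solution:
$$E_k(y):=\Big(2\alpha_k\langle x_k-y,Bx_k-By\rangle+\|v_k-y\|^2+\beta\|x_k-y\|^2\Big)^{1/2}.$$

**Lemma 2.** *In cases (C), (S) and (L), every $y\in\mathcal H$ satisfies*
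$$E_{k+1}(y)^2+\beta\|\Delta_k\|^2/\tau_k\le\big(E_k(y)+\delta_k+\tau_k\alpha_{k+1}\|By\|\big)^2 .$$

*Proof.* Put $b_k=Bx_k-By$ and $g=g_k+\tau_k\alpha_{k+1}By$. Then
$$0=\alpha_{k+1}\big(b_{k+1}-(1-\tau_k)b_k\big)+(v_{k+1}-v_k+g)+\beta\Delta_k .$$
Pair each of these three terms with twice the vector
$$v_{k+1}-y=x_{k+1}-y+\tfrac{1-\tau_k}{\tau_k}\Delta_k=x_k-y+\tfrac1{\tau_k}\Delta_k.$$
The first pairing equals
$$2\alpha_{k+1}\Big(\langle x_{k+1}-y,b_{k+1}\rangle-(1-\tau_k)\langle x_k-y,b_k\rangle+\tfrac{1-\tau_k}{\tau_k}\langle\Delta_k,b_{k+1}-b_k\rangle\Big).$$
By monotonicity and $\theta_k\ge0$, it is at least $2\alpha_{k+1}\langle x_{k+1}-y,b_{k+1}\rangle-2\alpha_k\langle x_k-y,b_k\rangle$. The second pairing is at least $\|v_{k+1}-y\|^2-\|v_k-g-y\|^2$. The third equals
$$\beta\big(\|x_{k+1}-y\|^2-\|x_k-y\|^2\big)+\beta\tfrac{2-\tau_k}{\tau_k}\|\Delta_k\|^2.$$
Add the three and use $\|v_k-y\|\le E_k(y)$. ∎

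Part (1) of the next theorem follows the anchoring argument of [15, 21]. Part (2) is a discrete counterpart of the infinitely long Tikhonov path in [8].

**Theorem 2.** *Let $\inf_ka_k>0$ and consider method (C).*

1. *In every Hilbert space, $x_k$ converges strongly to the projection of $u_\infty:=x_0+a_0Bx_0-\sum_kg_k$ onto $T^{-1}(0)$.*
2. *There are a closed proper convex function $\varphi$ on $\mathbb R^2$ with a unique minimizer and a point $x_0$ such that the exact method for $T=\partial\varphi$ has $\mathtt{Len}=\infty$.*

*Proof of (1).* Lemma 2 with $y=x_*$ shows that $\{v_k\}$ is bounded. So is $\{x_k\}$, since $x_k$ is a convex combination of $v_0,\dots,v_k$. By (6), $u_k=A_kBx_k+v_k\to u_\infty$. Hence $Bx_k\to0$, and every weak cluster point of $\{x_k\}$ is a zero of $B$.

Let $\bar x$ be the stated projection. Its variational inequality gives $\limsup_k\langle x_k-\bar x,u_k-\bar x\rangle\le0$. With $A_{-1}=0$ and $x_{-1}=x_0$, we have $a_kv_k=A_kx_k-A_{k-1}x_{k-1}$. Therefore
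$$A_k\|x_k-\bar x\|^2-A_{k-1}\|x_{k-1}-\bar x\|^2\le2a_k\langle x_k-\bar x,v_k-\bar x\rangle\le2a_k\langle x_k-\bar x,u_k-\bar x\rangle .$$
Sum over $k\le n$ and divide by $A_n$, which tends to infinity.

*Proof of (2).* For $n\ge1$ let $y_n=(5-4/n,\,(-1)^n/n)$ and $K_n=\overline{\operatorname{conv}}\{y_m:m\ge n\}$. These sets decrease to the point $y_\infty=(5,0)$. For $m>n$,
$$\langle y_n,y_m-y_n\rangle\ge\frac4{n(n+1)}-\frac2{n^2}\ge0,$$
so $y_n=P_{K_n}(0)$.

Take $B=\sum_m\omega_m(I-P_{K_m})$, with $\omega_1=1/(2\lambda)$ and $0<\omega_{m+1}\le\omega_m/2$ to be chosen. By Lemma 7(1), it comes from a function $\varphi$ with unique minimizer $y_\infty$. Start from $x_0=J_{a_0B}(0)$. Then $u_k\equiv0$, which means
$$x_k=J_{a_kB}(A_{k-1}x_{k-1}/A_k)\qquad(k\ge0).$$

Let $x_k^{(n)}$ follow this recursion with $B$ replaced by its $n$th partial sum, whose zero set is $K_n$. By part (1), there is $k_n>k_{n-1}$ with $\|x^{(n)}_{k_n}-y_n\|\le2^{-n}$. Lemma 7(2) gives
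$$\|x_{k_n}-x_{k_n}^{(n)}\|\le2\omega_{n+1}\sum_{k\le k_n}a_k\|x_k^{(n)}-y_\infty\|.$$
Choose $\omega_{n+1}$ so that the right side is at most $2^{-n}$. Then $\sum_n\|x_{k_n}-y_n\|<\infty$, while $\sum_n\|y_{n+1}-y_n\|=\infty$. ∎

## 5 Sublinear and Linear Contracting PPA: finite length

By *the parameters* we mean $\lambda$, $\beta$, and either $(a,p)$ or $(\tau,\eta)$.

**Theorem 3.** *Let $T$ be maximally monotone on $\mathbb R^d$ with $0\in Tx_*$, and let $\{x_k\}$ be generated by (S) or (L). Then $x_k$ converges to a zero of $T$, and*
$$\mathtt{Len}+\mathtt{Res}\le C\,17^d\Big(\|x_0-x_*\|+\sum_{k\ge0}\delta_k\Big), \tag{8}$$
*where $C$ depends only on the parameters.*

*Proof.* Let $R$ be the bracket in (8), and put $w_k=v_k-x_k$ and $r_k=\|h_k\|+\|w_k\|$. We check the hypotheses of Lemma 1. Condition (H1) follows from (7).

By (7), $c\tau_i\alpha_{i+1}\le\alpha_{i+1}-\alpha_i$. Lemmas 2 and 6(1) therefore give, for $j\le k$ and every $y$,
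$$\big(E_k(y)^2+\beta Q_{jk}^2\big)^{1/2}\le E_j(y)+\sum_{i=j}^{k-1}\delta_i+\frac{\alpha_k}c\|By\|. \tag{9}$$
The potential is close to a multiple of the distance:
$$\sqrt{1+\beta}\,\|x_k-y\|-r_k\le E_k(y)\le\sqrt{1+\beta}\,\|x_k-y\|+r_k+\alpha_k\|By\|. \tag{10}$$
For the left inequality, drop the nonnegative inner product in $E_k(y)^2$ and use the triangle inequality in $\mathcal H\times\mathcal H$. For the right one, expand
$$E_k(y)^2=(1+\beta)\|x_k-y\|^2+2\langle x_k-y,\,h_k+w_k-\alpha_kBy\rangle+\|w_k\|^2 .$$

Take $y=x_l$ in (9) and (10), and note that $\|Bx_l\|\le r_l/\alpha_l$. After division by $\sqrt{1+\beta}$ we get
$$\|x_k-x_l\|\le\|x_j-x_l\|+e_{jk}+(1+1/c)\,\alpha_kr_l/\alpha_l .$$
Taking $y=x_k$ gives
$$\sqrt\beta\,Q_{jk}\le\sqrt{1+\beta}\,\|x_j-x_k\|+(1+1/c)\,e_{jk}.$$
These two inequalities are (H2).

Condition (H4) follows from (9) with $j=0$ and $y=x_*$. Indeed, $E_k(x_*)\ge\sqrt\beta\|x_k-x_*\|$ and $E_0(x_*)^2\le(2\alpha_0/\lambda+1+\beta)R^2$.

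For (H3), put $m_k=h_k+w_k=u_k-(1+\beta)x_k$. By (6),
$$m_{k+1}=(1-\theta_k)m_k+\theta_kw_k-(1+\beta)\Delta_k-g_k .$$
We have $w_0=0$ and $w_k=\frac{1-\tau_{k-1}}{\tau_{k-1}}\Delta_{k-1}$. Since $\tau_k$ is nonincreasing, $\tau_k\|w_k\|\le\|\Delta_{k-1}\|$. Take norms in the recursion, sum, and use (7):
$$c\sum_{k<n}\tau_k\|m_k\|\le\|h_0\|+(2+\beta)L_n+\sum_k\delta_k .$$
Since $\|h_0\|\le\alpha_0R/\lambda$ and $r_k\le\|m_k\|+2\|w_k\|$, this proves (H3).

Lemma 1 now bounds $\mathtt{Len}$. Then (H3) bounds $\sum_k\tau_kr_k$, which is at least $\mathtt{Res}$. A sequence of finite length converges, and its limit is a zero because $\mathtt{Res}<\infty$ and $\sum_k\tau_k\alpha_k=\infty$. ∎

**Remark 1.** A step of (3) evaluates $J_{s_kB}$ with $s_k=\tau_k\alpha_{k+1}/(1+\beta\tau_k)$, which amounts to one resolvent of $T$ with index $\lambda+s_k$. In case (S) with $p=1$ this index is at most $\lambda+1$, and (8) gives $\sum_k\|T_\lambda(x_k)\|<\infty$ in $\mathbb R^d$. By Theorem 1(2), the PPA with bounded steps has no such guarantee, even in the plane. There is no conflict with the $\Omega(1/k)$ lower bound of Park and Ryu [16], whose dimension grows with $k$.

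## 6 Sublinear and Linear Contracting PPA: lower bounds

We now show that the exact methods can be made to follow any bounded sequence of projections onto nested convex sets. The following reformulation makes them stable under perturbation. It is proved in Appendix B.

**Lemma 3.** *For the exact methods (S) and (L), the parameters determine an index $k_0$ and numbers $s_k>0$ and $\gamma_k,\pi_k\in[0,1]$ for $k\ge k_0$, with $\inf_k s_k>0$ and $\sum_k\pi_k=\infty$, such that every run satisfies*
$$x_{k+1}=J_{s_kB}\big((1-\gamma_k)x_k+\gamma_kz_k\big),\qquad z_{k+1}=(1-\pi_k)z_k+\pi_kx_{k+1}\qquad(k\ge k_0) \tag{11}$$
*for suitable points $z_k$. The point $u_{k+1}/(1+\beta)$ lies on the segment $[x_k,z_k]$. Both $x_{k_0}$ and $z_{k_0}$ lie within $C_0\|Bx_0\|$ of $x_0$, where $C_0$ depends only on the parameters.*

The PPA (2) also has the form (11), with $k_0=0$, $z_k=x_k$, $s_k=a_{k+1}$ and $\gamma_k=\pi_k=1$.

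**Lemma 4.** *Fix one of the exact methods (2), (S), (L). Let $\{y_n\}_{n\ge0}$ be bounded and satisfy*
$$\langle y_n-y_{n-1},\,y_m-y_n\rangle\ge0\qquad(m\ge n\ge1), \tag{12}$$
*and put $K_n=\overline{\operatorname{conv}}\{y_m:m\ge n\}$. For every $\epsilon>0$ there is a closed proper convex $\varphi$ with $\operatorname{argmin}\varphi=\bigcap_nK_n$ such that, for $T=\partial\varphi$ and $x_0=y_0$, there are indices $k_0<k_1<\cdots$ with*
$$\max\{\|x_{k_n}-y_n\|,\ \|z_{k_n}-y_n\|\}\le\epsilon\qquad(n\ge0).$$

*Proof.* Let $D=\operatorname{diam}K_0$, $B_n=\omega_n(I-P_{K_n})$ and $B=\sum_{n\ge1}B_n$, where $0<\omega_{n+1}\le\omega_n/2$ and $\omega_1\le1/(2\lambda)$. The sets $K_n$ have a common point by weak compactness, so Lemma 7(1) supplies $\varphi$. Since $\|By_0\|\le2D\omega_1$, a small $\omega_1$ gives the assertion for $n=0$ with $\epsilon/2$ in place of $\epsilon$.

Suppose that $k_{n-1}$ and $\omega_n$ have been chosen. Let $(\bar x_k,\bar z_k)$ follow (11) with $B_n$ in place of $B$, starting from $(y_{n-1},y_{n-1})$ at time $k_{n-1}$. By (12), every point $y_n+t(y_{n-1}-y_n)$ with $t\ge0$ has projection $y_n$ onto $K_n$. On this ray, $J_{sB_n}$ acts as $t\mapsto t/(1+s\omega_n)$.

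Let $t_k$ and $t_k'$ be the coordinates of $\bar x_k$ and $\bar z_k$ on the ray, and put $s=\inf_k s_k$. By induction,
$$0\le t_k\le t'_k\le1,\qquad t'_{k+1}\le\Big(1-\pi_k\frac{s\omega_n}{1+s\omega_n}\Big)t'_k .$$
So $t_k'\to0$. Choose $k_n>k_{n-1}$ with $Dt'_{k_n}\le2^{-n-2}\epsilon$. Then choose $\omega_{n+1}$ so small that
$$2D\omega_{n+1}\sum_{k=k_{n-1}}^{k_n-1}s_k\le2^{-n-2}\epsilon .$$

The segment $[y_{n-1},y_n]$ lies in $K_m$ for every $m<n$. Hence $\|(B-B_n)\bar x_k\|\le2D\omega_{n+1}$. By (11) and Lemma 7(2), the quantity $\max\{\|x_k-\bar x_k\|,\|z_k-\bar z_k\|\}$ grows by at most $2D\omega_{n+1}s_k$ in step $k$. Stage $n$ thus adds at most $2^{-n-1}\epsilon$ to the error, and the total is at most $\epsilon$. ∎

**Theorem 4.** *Fix any parameters allowed in (S) or (L), and consider the exact method.*

1. *There are a closed proper convex $\varphi$ on $\ell^2$ with a unique minimizer and a point $x_0$ such that, for $T=\partial\varphi$, the iterates do not converge strongly and $\mathtt{Len}=\mathtt{Res}=\infty$. Strong convergence also fails for (2) on such a function, for every step sequence with $\inf_ka_k>0$.*
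2. *For every $d\ge2$ there are a closed proper convex $\varphi$ on $\mathbb R^d$ with a unique minimizer $x_*$ and a point $x_0\neq x_*$ such that, for $T=\partial\varphi$,*
$$\min\{\mathtt{Len},\mathtt{Res}\}\ge\tfrac13\,2^{d/4}\|x_0-x_*\| .$$
3. *If $0<\mu_k\to\infty$, then $\sum_k\mu_k\tau_k\alpha_k\|T_\lambda(x_k)\|$ is unbounded over the problems on $\mathbb R$ with $|x_0-x_*|=1$.*

*Proof.* By (6) and (7),
$$\mathtt{Res}\ge\sum_k\|u_{k+1}-u_k\|. \tag{13}$$
In Lemma 4, both $x_{k_n}$ and $u_{k_n+1}/(1+\beta)$ lie within $\epsilon$ of $y_n$. Hence, for any indices $n_0<\dots<n_N$,
$$\min\{\mathtt{Len},\mathtt{Res}\}\ge\sum_{i=1}^N\big(\|y_{n_i}-y_{n_{i-1}}\|-2\epsilon\big). \tag{14}$$

*Proof of (1).* We use a chain of quarter circles, in the tradition of [1, 11, 14]. Let $\{\mathbf e_j\}$ be the standard basis and $\vartheta_j=\pi/2^{j+1}$. List as $\nu_1,\nu_2,\dots$, in order of increasing $j$ and then increasing $i$, the unit vectors
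$$\cos(i\vartheta_j)\mathbf e_j+\sin(i\vartheta_j)\mathbf e_{j+1},\qquad j\ge1,\ 1\le i\le2^j .$$
Put $y_0=\mathbf e_1$ and $y_n=\langle y_{n-1},\nu_n\rangle\nu_n$.

The increment $y_n-y_{n-1}$ is a positive multiple of $-\sin(i\vartheta_j)\mathbf e_j+\cos(i\vartheta_j)\mathbf e_{j+1}$. It is orthogonal to $y_n$ and has nonnegative inner product with every later $\nu_m$. So (12) holds. Each coordinate of $y_n$ is eventually zero, so $\bigcap_nK_n=\{0\}$.

We have $\|y_n\|\ge\rho:=\prod_j(\cos\vartheta_j)^{2^j}>0$, and the sequence contains a multiple of every $\mathbf e_j$. These multiples are at mutual distance at least $\sqrt2\rho$. Apply Lemma 4 with $\epsilon=\rho/2$. For each of (2), (S) and (L), the iterates are not a Cauchy sequence. For (S) and (L), (14) gives $\mathtt{Len}=\mathtt{Res}=\infty$.

*Proof of (2).* Let $m=\lfloor d/2\rfloor$, $c_0=2$, and $c_j=2^j$ for $j\ge1$. Consider the iterated helix
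$$\chi(t)=\big(\sqrt{c_j}\,16^{-j}\exp(\mathrm i16^jt)\big)_{j=0}^{m-1}\in\mathbb C^m\subseteq\mathbb R^d,\qquad0\le t\le1 .$$
Its speed is $2^{m/2}$, and $0<\|\chi(1)-\chi(0)\|\le3/2$. For $0\le s<s+t\le1$,
$$\frac1t\langle\chi'(s),\chi(s+t)-\chi(s)\rangle=\sum_{j<m}c_j\frac{\sin(16^jt)}{16^jt}. \tag{15}$$

Let $J$ be the largest $j<m$ with $16^jt\le\pi$. All terms with $j\le J$ are nonnegative. Those with $j\le\max\{J-1,0\}$ have $16^jt\le1$ and total weight at least $2^J$, so they contribute at least $2^J\sin1>0.84\cdot2^J$. The terms with $j>J$ have total absolute value at most
$$\sum_{i\ge1}\frac{2^{J+i}}{\pi16^{i-1}}=\frac{16}{7\pi}2^J<0.73\cdot2^J.$$
Hence (15) is at least $0.1$.

Put $y_n=\chi(\min\{n/N,1\})$. As $N\to\infty$, the difference $N(y_n-y_{n-1})-\chi'(n/N)$ tends to zero uniformly for $1\le n\le N$. Since $\chi$ is Lipschitz, (12) holds for large $N$. For large $N$ the polygon also has length at least $0.9\cdot2^{m/2}$.

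Apply Lemma 4 with $\epsilon=1/(20N)$. The unique minimizer is $x_*=\chi(1)$, and (14) gives
$$\min\{\mathtt{Len},\mathtt{Res}\}\ge0.8\cdot2^{m/2}\ge\tfrac12\,2^{(d-1)/4}\|x_0-x_*\|\ge\tfrac13\,2^{d/4}\|x_0-x_*\| .$$

*Proof of (3).* Take $Bx=\omega x$ with $0<\omega<1/\lambda$, and $x_0=1$. The proof of Theorem 3 shows that $x_k\to0$ and $\sum_k\tau_kr_k<\infty$. Since $\sum_k\tau_k=\infty$ and $|u_k|\le(1+\beta)|x_k|+r_k$, we get $\liminf_k|u_k|=0$. As $u_0\ge1$, (13) gives $\mathtt{Res}\ge1$.

The iterates are bounded uniformly in $\omega$, so each fixed term of $\mathtt{Res}$ tends to zero as $\omega\to0$. The lower limit of the weighted series as $\omega\to0$ is therefore at least $\inf_{k\ge n}\mu_k$ for every $n$. ∎

## 7 Conclusion

The Sublinear and Linear variants were introduced in [22] to supply a convergence guarantee for the Contracting PPA. The original method in fact converges strongly, while the variants converge only weakly in general. What the variants gain is finite length and a finite accumulated residual in every finite dimension, with a best constant of order $2^{\Theta(d)}$. The exact PPA has finite length on all finite-dimensional problems precisely when $A_k=O(\sqrt{S_k})$.

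We have not determined the base of the exponential in (8), which lies between $2^{1/4}$ and $17$. The boundary parameters $\beta=0$, $ap=1$ and $\eta=1$ are not covered, except where the scheme reduces to (C).

## Appendix A. Some auxiliary results

The next lemma adapts the mean width argument of [9, 18] to additive errors. Nearly nonnegative inner products are treated similarly in [10]. With an unspecified constant, the lemma also follows from [20] by appending the coordinate $\sum_{i\le m}\epsilon_i$ and using a sum norm. We recall that exponential upper and lower bounds for exactly self-contracted curves have been attributed to unpublished work of Angel, Merchán and Nazarov. We claim no novelty for the error-free case, or for the existence of exponentially long self-contracted curves.

**Lemma 5.** *Let $y_0,\dots,y_N\in\mathbb R^d$ have diameter at most $D$. Suppose that $\epsilon_m\ge0$ and $\|y_m-y_l\|\le\|y_{m-1}-y_l\|+\epsilon_m$ for $1\le m\le l\le N$. Then*
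$$\sum_{m=1}^N\|y_m-y_{m-1}\|\le1100\,d^{7/2}4^d\Big(D+\sum_{m=1}^N\epsilon_m\Big).$$

*Proof.* On the ball $\mathbb B=\{\xi:\|\xi\|\le1+1/d\}$ define
$$\Psi_m(\xi)=\min_{l\ge m}\Big(\langle\xi,y_l\rangle+33d^2\sum_{i\le l}\epsilon_i\Big).$$
These functions are nondecreasing in $m$, and $\Psi_N-\Psi_0\le2D+33d^2\sum_i\epsilon_i$. Fix $m\ge1$ and put $\ell=\|y_m-y_{m-1}\|$. We show that
$$\Psi_m-\Psi_{m-1}\ge\ell/(12d^{3/2}) \tag{16}$$
on a subset of $\mathbb B$ of relative volume at least $4^{-d}/\mathrm e$. Averaging over $\mathbb B$ and summing over $m$ then proves the lemma, because $33\cdot12\,\mathrm e<1100$.

For $l\ge m$ let $z_l=y_l-y_{m-1}$ and $\sigma_l=\sum_{i=m}^l\epsilon_i$. Then
$$\ell\le2\|z_l\|+\sigma_l,\qquad\Psi_m(\xi)-\Psi_{m-1}(\xi)\ge\min_{l\ge m}\big(\langle\xi,z_l\rangle+33d^2\sigma_l\big).$$
Call $l$ *far* if $\|z_l\|>8d^2\sigma_l$. If $l$ is not far, then $\langle\xi,z_l\rangle+33d^2\sigma_l\ge17d^2\sigma_l\ge\ell$ on all of $\mathbb B$. If $l$ is far, then $\ell\le3\|z_l\|$. So (16) holds on the compact convex set
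$$W=\{\xi\in\mathbb B:\langle\xi,\nu\rangle\ge\tfrac14d^{-3/2}\ \text{for all }\nu\in U\},\qquad U=\{z_l/\|z_l\|:l\text{ far}\}.$$
It remains to bound the volume of $W$. We may assume that $U\ne\emptyset$.

For far indices $l<l'$, the hypothesis gives $\|z_l-z_{l'}\|\le\|z_{l'}\|+\sigma_l$. Squaring yields $\langle z_l,z_{l'}\rangle\ge-\sigma_l\|z_{l'}\|$. Thus any two vectors of $U$ have inner product at least $-1/(8d^2)$.

Let $\zeta$ be the point of least norm in $\operatorname{conv}U$. By Carathéodory's theorem it is a convex combination of at most $d+1$ vectors of $U$, so
$$\|\zeta\|^2\ge\frac1{d+1}-\frac1{8d^2}\ge\frac1{4d}.$$
Since $\langle\zeta,\nu\rangle\ge\|\zeta\|^2$ on $U$, the vector $\xi_0=\zeta/(d\|\zeta\|)$ satisfies $\langle\xi_0,\nu\rangle\ge\frac12d^{-3/2}$ on $U$.

Let $\|\xi\|\le1$, let $\xi_1$ be the projection of $\xi$ onto the convex cone generated by $U$, and put $\xi_2=\xi_1-\xi$. Both vectors have norm at most $1$, and $\langle\xi_2,\nu\rangle\ge0$ on $U$. Also $\xi_1\in t\operatorname{conv}U$ with $0\le t\le2\sqrt d$, so $\langle\xi_1,\nu\rangle\ge-\frac14d^{-3/2}$ on $U$. Hence $\xi_0+\xi_1$ and $\xi_0+\xi_2$ lie in $W$, and their difference is $\xi$.

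So $W-W$ contains the unit ball. The Rogers–Shephard inequality [19] states that $\operatorname{vol}(W-W)\le\binom{2d}d\operatorname{vol}(W)$ for every compact convex $W\subset\mathbb R^d$. It gives $\operatorname{vol}(W)\ge4^{-d}(1+1/d)^{-d}\operatorname{vol}(\mathbb B)$, as required. ∎

**Lemma 6.**

1. *If nonnegative numbers satisfy $E_{i+1}^2+D_i^2\le(E_i+\delta_i)^2$ for all $i$, then $(E_k^2+\sum_{i=j}^{k-1}D_i^2)^{1/2}\le E_j+\sum_{i=j}^{k-1}\delta_i$ for $j\le k$.*
2. *If $b_j\ge\dots\ge b_k\ge0$ and $\sum_{i=j}^mc_i\le\sum_{i=j}^mc_i'$ for $j\le m\le k$, then $\sum_{i=j}^kc_ib_i\le\sum_{i=j}^kc_i'b_i$.*

*Proof.* Part (1) follows by induction on $k$ from the triangle inequality in $\mathbb R^2$. Part (2) is summation by parts. ∎

**Lemma 7.**

1. *Let $G_n:\mathcal H\to\mathcal H$ be $c_n$-cocoercive maps with a common zero, and let $\omega_n>0$ satisfy $\sum_n\omega_n/c_n\le1/\lambda$. Then $B=\sum_n\omega_nG_n$ equals $T_\lambda$ for a maximally monotone $T$ whose zeros are the common zeros of the $G_n$. If $G_n=I-P_{K_n}$ for closed convex sets $K_n$, so that $c_n=1$, then $T$ is the subdifferential of a closed proper convex function.*
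2. *If $B,B':\mathcal H\to\mathcal H$ are cocoercive, $x=J_{sB}\xi$ and $x'=J_{sB'}\xi'$, then $\|x-x'\|\le\|\xi-\xi'\|+s\|Bx'-B'x'\|$.*

*Proof.* (1) The series converges because $G_n$ is $1/c_n$-Lipschitz and the maps have a common zero. By Cauchy–Schwarz,
$$\lambda\|Bx-By\|^2\le\sum_n\omega_nc_n\|G_nx-G_ny\|^2\le\langle Bx-By,x-y\rangle .$$
Taking $y$ to be a common zero identifies the zeros of $B$. The map $I-\lambda B$ is firmly nonexpansive, so it equals $J_{\lambda T}$ for a maximally monotone $T$, by Minty's theorem [2].

In the last case, $B=\nabla f$ with $f=\frac12\sum_n\omega_n\operatorname{dist}(\cdot,K_n)^2$. Since $\nabla f$ is $1/\lambda$-Lipschitz, $f^*-\frac\lambda2\|\cdot\|^2$ is convex, and $T$ is the subdifferential of its conjugate.

(2) Use $x'=J_{sB}(\xi'+s(Bx'-B'x'))$ and the nonexpansiveness of $J_{sB}$. ∎

## Appendix B. Proof of Lemma 3

Put
$$q_k=\frac{\theta_{k+1}}{\tau_k},\qquad\kappa_k=q_k\frac{1-\tau_k}{1-\theta_{k+1}},\qquad z_k=\frac{u_{k+1}-\kappa_kx_k}{1+\beta-\kappa_k}.$$
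Since $\theta_{k+1}\le\tau_{k+1}\le\tau_k$ and $\tau_{k+1}<1$, we have $0\le\kappa_k\le q_k\le1$. In particular $u_{k+1}/(1+\beta)\in[x_k,z_k]$.

The definitions of $u_{k+1}$ and $v_{k+1}$ give
$$\tau_ku_{k+1}=\tau_kh_{k+1}+(1+\beta\tau_k)x_{k+1}-(1-\tau_k)x_k. \tag{17}$$
This is the first equation of (11), with
$$s_k=\frac{\tau_k\alpha_{k+1}}{1+\beta\tau_k},\qquad\gamma_k=\frac{\tau_k(1+\beta-\kappa_k)}{1+\beta\tau_k}\in(0,1].$$
We have $\inf_k s_k>0$ in both cases; in case (S) this uses $p\ge1$.

Use (17) to eliminate $h_{k+1}$ from $u_{k+2}=u_{k+1}-\theta_{k+1}h_{k+1}$. We obtain
$$u_{k+2}=(1-\theta_{k+1})(u_{k+1}-\kappa_kx_k)+q_k(1+\beta\tau_k)x_{k+1}.$$
This is the second equation of (11), with
$$\pi_k=\frac{q_k(1+\beta\tau_k)-\kappa_{k+1}}{1+\beta-\kappa_{k+1}},\qquad1-\pi_k=\frac{(1-\theta_{k+1})(1+\beta-\kappa_k)}{1+\beta-\kappa_{k+1}}>0 .$$

The numerator of $\pi_k$ is at least $\beta\tau_kq_k+q_k-q_{k+1}$. In case (L), $q_k$ is a positive constant. In case (S), $q_k=F(\tau_k)$, where
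$$F(t)=\frac{1-(1+(a-1)t)(1+at)^{p-1}}t .$$
This function extends smoothly to $[0,1]$, with $F(0)=1-ap>0$. Since $0\le\tau_k-\tau_{k+1}\le a\tau_k^2$, it follows that $q_k-q_{k+1}=O(\tau_k^2)$. In both cases there are therefore $k_0$ and $c'>0$ with $\pi_k\ge c'\tau_k$ for $k\ge k_0$. Hence $\sum_k\pi_k=\infty$.

Finally, $E_0(x_0)=0$, so (9), which holds in any Hilbert space, gives $E_k(x_0)\le\alpha_k\|Bx_0\|/c$. For $k\le k_0+1$ this bounds $\|x_k-x_0\|$ and $\|v_k-x_0\|$ by a constant times $\|Bx_0\|$. The same then holds for $\|h_k\|$, because $B$ is $1/\lambda$-Lipschitz. The vector $z_{k_0}-x_0$ is a fixed linear combination of these vectors, which gives $C_0$. ∎
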